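\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\voc}[1]{\mathbf{V}[#1]}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Rec}{\mathcal{E}}
\DeclareMathOperator{\card}{card}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On excess lengths of grammar-based codes whose vocabulary stays bounded for Markov sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\k{e}bowski bounded the excess length of minimal grammar-based codes by the vocabulary size $V$ times the length of the longest repeat. We construct a universal minimal code, with a new encoder and with secondary rules of length two, whose excess length is $O(V\log n)$ for every string of length $n$. Conversely, the expectation of $V\log n$ is at most the redundancy. For a memoryless source, the minimal grammar is eventually trivial almost surely. For a stationary ergodic source, $V$ is bounded almost surely if and only if the source is a function of a stationary finite Markov chain with the same entropy rate. For a stationary source with excess entropy $\Omega(n^\beta)$, the expectation of $V$ is $\Omega(n^\beta/\log n)$ along a subsequence. This answers D\k{e}bowski's question whether a grammar-based code can separate memoryless from long-memory sources. For his original universal codes, minimized over all admissible grammars, we bound the excess length by $V^{3+o(1)}$.
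\end{abstract}

\section{Introduction}

A grammar-based code describes a string through a context-free grammar that generates this string only \cite{KY00}. The number of nonterminals of the grammar, called the vocabulary size, has been proposed as a formal counterpart of the number of distinct words in a text \cite{dM96,D07}. This article asks how closely it can follow the information shared by distant parts of the text.

Let $\X=\{0,1,\dots,D-1\}$, where $D\ge2$. Logarithms and entropies are taken to base $D$. For a stationary process $(X_i)_{i\in\mathbb{Z}}$ over $\X$, we write $H(n):=H(X_{1:n})$ for the block entropy, $h:=\lim_n H(n)/n$ for the entropy rate, and $E(n):=2H(n)-H(2n)$ for the excess entropy. For a uniquely decodable code $C:\X^+\to\X^+$, the \emph{excess length} is
$$I^C(u:v):=\abs{C(u)}+\abs{C(v)}-\abs{C(uv)}.$$
We also put $H^C(n):=\E\abs{C(X_{1:n})}$ and
\begin{align*}
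E^C(n)&:=2H^C(n)-H^C(2n),\\
R^C(n)&:=H^C(n)-hn.
\end{align*}
The code is \emph{universal} if the redundancy $R^C(n)$ is $o(n)$ for each stationary process.

The main theorem of \cite{D07} concerns codes that choose the grammar $\Gamma(w)$ with the shortest \emph{local}, i.e., symbol-by-symbol, encoding. For suitable classes of grammars it yields
\begin{align}
\label{Old}
I^C(u:v)\le W_0\,\voc{\Gamma(uv)}\,(1+\mathbf{L}(uv)).
\end{align}
Here $W_0$ is a constant, $\voc{\cdot}$ is the vocabulary size, and $\mathbf{L}(w)$ is the length of the longest nonoverlapping repeat in $w$. The inequality serves to derive a power law for the vocabulary from Hilberg's hypothesis $E(n)\asymp n^\beta$ \cite{Hil90}. It has two weaknesses.
\begin{enumerate}
\item The factor $\mathbf{L}(w)$ may be as large as $\abs{w}/2$. For this reason, the power law in \cite[Theorem 3]{D11} is proved for finite-energy processes and for moments of order $p>1$.
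\item Nothing forces the vocabulary to be small when the source has no memory. In the experiment of \cite{D22}, the minimal block code did not clearly distinguish an English text from a random permutation of its letters. Whether any grammar-based code discriminates between memoryless and long-memory sources was left open in \cite[Section 5]{D22}.
\end{enumerate}

We will remove both weaknesses by changing the encoder and the class of grammars. The new code is still minimal and universal. For all strings it satisfies
\begin{align}
\label{New}
I^C(u:v)=O\big(\voc{\Gamma(uv)}\log\abs{uv}\big).
\end{align}
Disjoint substrings of length $1+\mathbf{L}(w)$ are distinct, so $\log\abs{w}=O(1+\mathbf{L}(w))$. Hence (\ref{New}) implies an inequality of form (\ref{Old}) for the new code. We will also prove a converse in expectation. It shows that, below any power $n^\beta$ with $\beta<1$, the upper growth rates of $E^C(n)$ and of the expected vocabulary size times $\log n$ agree up to constants.

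Next, we will show that the grammar for a random permutation of any string of length $n$ has no secondary rule, except with probability $O(n^{-3})$. We will determine all stationary ergodic sources for which the vocabulary is bounded. Finally, we will exhibit sources obeying a power law for which it has the exact order $E(n)/\log n$. A variant computable in polynomial time keeps (\ref{New}), the converse, and the bounds for memoryless and Markov sources.

Inequality (\ref{New}) is not claimed for the codes of \cite{D07}. For the universal ones that minimize over all admissible grammars, we will eliminate $\mathbf{L}$ at the price of raising the vocabulary size to the power $3+o(1)$.

The closest earlier results do not concern grammars. In \cite{D18} and \cite[Theorem 11]{D20}, the excess length of the PPM code is bounded, with a logarithmic factor, in terms of the number of distinct substrings whose length is an estimate of the Markov order. A related bound in \cite{D21} uses an estimate of the number of states of a unifilar source. For local codes, a later version of \cite{D22} discusses a partial power-law equivalence of vocabulary size and redundancy. Our construction combines known tools: rules of length two \cite{LM00}, escape symbols \cite{CW84}, enumerative coding \cite{Cov73}, and an excess penalty for model size, as used in model selection \cite{BC91,Kie93}.

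Section \ref{secCode} constructs the codes and proves their universality. Section \ref{secBounds} gives the upper bounds for the excess lengths (\ref{ssecUpper}) and the converse (\ref{ssecLower}). Section \ref{secSources} evaluates the vocabulary size for three kinds of sources. Section \ref{secEnd} lists what remains open.

\section{Grammar-based coding with counts}
\label{secCode}

As in \cite{D07}, an \emph{admissible grammar} is a sequence $G=(\alpha_1,\dots,\alpha_V)$, standing for rules $A_i\to\alpha_i$ with $\alpha_i\in(\{A_{i+1},\dots,A_V\}\cup\X)^+$. Its vocabulary size is $\voc{G}:=V$. The first rule is the start rule and the others are \emph{secondary}. Each symbol derives a single string over $\X$, its \emph{expansion}. We call $G$ a grammar for $w$ if $w$ is the expansion of $A_1$. Distinct nonterminals may have equal expansions. The grammar $(w)$ is called \emph{trivial}.

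Given an encoder $B$ and a class of grammars $\mathcal{J}$, the code $C=B(\Gamma(\cdot))$ is \emph{$(B,\mathcal{J})$-minimal} if $\Gamma(w)$ minimizes $\abs{B(G)}$ among the grammars $G\in\mathcal{J}$ for $w$. Ties may be broken arbitrarily.

\subsection{Pair grammars}

\begin{definition}
An admissible grammar is a \emph{pair grammar} if $\abs{\alpha_i}=2$ for all $i\ge2$. It is \emph{trim} if every nonterminal is reachable from $A_1$. The class of trim pair grammars is denoted by $\Q$.
\end{definition}

The symbols $t_1,\dots,t_N$ of the start rule will be called \emph{tokens}. If $G\in\Q$ generates a string of length $n$, then the derivation trees of the tokens have $n-N$ inner nodes in total. Hence $\voc{G}\le n$.

Any pair grammar $G$ has a \emph{trimming} $\T G\in\Q$ for the same string. Go through the unreachable rules in order. For each, select the leftmost occurrence of its right-hand side in the start rule that is disjoint from those selected earlier, if there is one. Then contract each selected occurrence to the respective nonterminal, delete the other unreachable rules, and renumber.

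For $w=x_{1:n}$ and $0\le j<k$, we define the \emph{periodic grammar} $G_{k,j}(w)$. Its \emph{blocks} are the substrings $x_{i+1:i+k}$ with $0\le i\le n-k$ and $i\equiv j \pmod k$. Each distinct prefix of a block, of length at least two, gets a nonterminal. This nonterminal is rewritten as the symbol of the next shorter prefix followed by a letter. The start rule lists the symbols of the blocks, with the leftover letters spelled out at both ends. Finally, there is one unreachable rule for each distinct pair of consecutive block symbols. Nonterminals are numbered by decreasing length of expansion, and then lexicographically.

The class of all grammars $\T G_{k,j}(w)$ is denoted by $\Q_0$. It contains the trivial grammars, which arise for $k>n$.

\subsection{The counting encoder}

Let $G$ be a pair grammar for a string of length $n$. Put $\Sigma:=\X\cup\{A_2,\dots,A_V\}$ and
$$b=b(n):=\lceil\log(n+D)\rceil\ge2 .$$
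A position $i\ge2$ of the start rule is \emph{familiar} if $t_{i-1}t_i$ is the right-hand side of a secondary rule. Each position produces one or two \emph{records}, which may use an escape symbol $*$:
\begin{itemize}
\item position $1$ produces $(*,t_1)$;
\item a familiar position $i$ produces $(t_{i-1},t_i)$;
\item any other position $i$ produces $(t_{i-1},*)$ and $(*,t_i)$.
\end{itemize}
For $c\in\Sigma\cup\{*\}$, the \emph{stream} $\sigma_c$ lists in order the second entries of the records with first entry $c$. Each stream has length at most $n$.

The streams determine the start rule. We read $t_1$ from $\sigma_*$. After a token $t$, we read the next entry of $\sigma_t$, and we turn to $\sigma_*$ if that entry is $*$. We stop if $\sigma_t$ is exhausted.

For a multiset of records $\Rec$, in which $(c,z)$ occurs $f_{cz}$ times, the number of ways to arrange the streams is
$$M(\Rec):=\prod_c\frac{(\sum_z f_{cz})!}{\prod_z f_{cz}!}.$$
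We write $M(G)$ when $\Rec$ consists of all records of $G$.

\begin{definition}
For $G\in\Q$, the \emph{counting encoder} $B$ outputs $1^{b-1}0$ and then the following fields of $b$ digits each:
\begin{enumerate}
\item the number $V=\voc{G}$;
\item for each secondary rule $A\to aa'$, the symbols $a$, $a'$ and the count $f_{aa'}$;
\item for each $a\in\Sigma$, the counts $f_{*a}$ and $f_{a*}$.
\end{enumerate}
It closes with the lexicographic rank of the streams among the $M(G)$ arrangements, written in $\lceil\log M(G)\rceil$ digits.
\end{definition}

All values fit in their fields because $V\le n$. The fields determine $M(G)$, so $B$ is injective and prefix-free. Its length is
\begin{align}
\label{Length}
\abs{B(G)}=(5V+2D-3)\,b+\lceil\log M(G)\rceil .
\end{align}

\begin{lemma}
\label{lemM}
\begin{enumerate}
\item If $\Rec$ contains the multiset sum of $\Rec_1,\dots,\Rec_m$ then $\prod_i M(\Rec_i)\le M(\Rec)$.
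\item If $\Rec$ consists of the records of all but at most $m$ positions of $G$ then $\log M(G)\le\log M(\Rec)+2mb$.
\item For any conditional distribution $q$, we have $M(\Rec)\le\prod_{c,z}q(z|c)^{-f_{cz}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), concatenate the arrangements of the $\Rec_i$ stream by stream and append the remaining records in a fixed order. This map is injective. For (ii), adding one record multiplies $M$ by at most the new length of its stream, which is at most $D^b$. For (iii), draw the entries of each $\sigma_c$ independently from $q(\cdot|c)$. Each arrangement then has probability $\prod_{c,z}q(z|c)^{f_{cz}}$.
\end{proof}

\begin{lemma}
\label{lemTrim}
Every pair grammar $G$ satisfies
\begin{align}
\label{TrimM}
\abs{\log M(\T G)-\log M(G)}&\le 6\voc{\T G}\,b,\\
\label{TrimB}
\abs{B(\T G)}-\log M(G)&\le(11\voc{G}+2D)\,b .
\end{align}
If $G$ is periodic then also $\voc{G}\le3\voc{\T G}$.
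\end{lemma}
\begin{proof}
There are fewer than $\voc{\T G}$ contractions. In the start rule, every occurrence of the right-hand side of a deleted rule overlaps a contracted occurrence. Hence a position keeps its records, up to renumbering, unless its token or the preceding token is contracted. In either grammar, this excludes at most three positions per contraction. So (\ref{TrimM}) follows from Lemma \ref{lemM}(i) and (ii). Together with (\ref{Length}) and $\voc{\T G}\le\voc{G}$, it gives (\ref{TrimB}).

In a periodic grammar, the unreachable rules have distinct right-hand sides, all of which occur in the start rule. A contracted occurrence overlaps at most two other pairs of adjacent tokens. Thus at most two rules are deleted per contraction.
\end{proof}

The counts $f_{a*}$ are redundant on purpose. Counting the tokens equal to $a\in\Sigma$ in two ways, we get
\begin{align}
\label{Flow}
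f_{*a}+\sum_{a'\in\Sigma}f_{a'a}=f_{a*}+\sum_{a'\in\Sigma}f_{aa'}+\mathbf{1}\{t_N=a\}.
\end{align}
This redundancy is the penalty that keeps the vocabulary small.

\begin{lemma}
\label{lemKraft}
If $\Gamma(w)\in\Q$ is a grammar for $w$ for each $w\in\X^+$, and $C=B(\Gamma(\cdot))$, then
$$\sum_{w\in\X^n}D^{-\abs{C(w)}+\voc{\Gamma(w)}b(n)}\le1 .$$
\end{lemma}
\begin{proof}
By (\ref{Flow}), the $V+D-1$ fields $f_{a*}$ may be replaced by one field holding $t_N$. The resulting code is prefix-free and shorter by $(V+D-2)b\ge Vb$. Apply the Kraft inequality to it.
\end{proof}

\subsection{Universal codes for the counting encoder}

By a \emph{counting code} we mean a code $C=B(\Gamma(\cdot))$ that is $(B,\Q)$-minimal or $(B,\Q_0)$-minimal. A code of the second kind is computable in polynomial time, since $\Q_0$ holds $O(n^2)$ explicit grammars for a string of length $n$. Given a process, we write $V_n:=\voc{\Gamma(X_{1:n})}$. The next proof averages over phases, as in \cite{D22}.

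\begin{theorem}
\label{theoUni}
Each counting code is universal. For a stationary ergodic process, moreover, $\limsup_n\abs{C(X_{1:n})}/n\le h$ almost surely.
\end{theorem}
\begin{proof}
Let $q$ be a stochastic matrix on $\X^k$ and let $w=x_{1:n}$. The grammar $G_{k,j}(w)$ has at most $2D^{2k}$ nonterminals. Every position of a block that follows a block is familiar, and there are fewer than $2k$ other positions. Lemma \ref{lemM}(ii), (iii) and inequality (\ref{TrimB}) yield
\begin{align}
\label{Block}
\abs{C(w)}\le24D^{2k}b-\sum_{i}\log q(x_{i+k+1:i+2k}|x_{i+1:i+k}),
\end{align}
where $0\le i\le n-2k$ and $i\equiv j\pmod k$. We used here $2D\le D^{2k}$ and $4k\le D^{2k}$.

Take for $q$ the conditional law of $X_{k+1:2k}$ given $X_{1:k}$. Each term $-\log q$ then has expectation $H(2k)-H(k)\le H(k)$. Averaging (\ref{Block}) over $j$ gives $\limsup_n H^C(n)/n\le H(k)/k$. In the ergodic case, the ergodic theorem gives the same bound for $\abs{C(X_{1:n})}/n$ almost surely. It remains to let $k\to\infty$ and to recall that $H^C(n)\ge H(n)\ge hn$.
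\end{proof}

\section{Bounds without the longest repeat}
\label{secBounds}

\subsection{Upper bounds for the excess lengths}
\label{ssecUpper}

As in \cite{D07}, we crop a minimal grammar to obtain grammars for substrings. It will be useful to allow any number of substrings. Put $\kappa:=51+2D$.

\begin{theorem}
\label{theoUpper}
Let $C=B(\Gamma(\cdot))$ be a counting code. If nonempty strings $u_1,\dots,u_m$ occur in $w$ at disjoint places then
\begin{align}
\label{Multi}
\sum_{i=1}^m\abs{C(u_i)}\le\abs{C(w)}+m\kappa\,\voc{\Gamma(w)}\,b(\abs{w}).
\end{align}
In particular, for all $u,v\in\X^+$,
\begin{align}
\label{Main}
I^C(u:v)\le2\kappa\,\voc{\Gamma(uv)}\,\lceil\log(\abs{uv}+D)\rceil .
\end{align}
\end{theorem}
\begin{proof}
Write $V=\voc{\Gamma(w)}$ and $b=b(\abs{w})$. For class $\Q$, let $G=\Gamma(w)$. For class $\Q_0$, let $G$ be a periodic grammar with $\T G=\Gamma(w)$. In both cases, Lemma \ref{lemTrim} and (\ref{Length}) give
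\begin{align}
\label{GU}
U:=\voc{G}\le3V,\qquad \log M(G)\le\abs{C(w)}+6Vb .
\end{align}

We will find pair grammars $G_i$ for $u_i$ such that $\voc{G_i}\le U$ and $\T G_i$ lies in the respective class. The start rule of $G_i$ will be $\gamma\tau\gamma'$, where $\abs{\gamma\gamma'}\le2(U-1)$ and $\tau$ is a possibly empty run of tokens of $G$ lying inside $u_i$. All positions of $\tau$ but the first will produce the same records as in $G$, up to renumbering.

For class $\Q$, keep all secondary rules of $G$ and let $\tau$ comprise all tokens inside $u_i$. The derivation tree of a token has height at most $U-1$. Descending the tree and taking at most one symbol per level, we spell any proper prefix or suffix of its expansion with at most $U-1$ symbols. If $u_i$ lies strictly inside one token, we split it at the lowest node that covers it and use at most $2(U-1)$ symbols. This provides $\gamma$ and $\gamma'$.

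For class $\Q_0$, let $G_i$ be the periodic grammar for $u_i$ with the same $k$ and the inherited phase. If $w$ has no block then both grammars are trivial and $\tau=u_i$. Otherwise $U\ge k$. We then let $\tau$ comprise the blocks inside $u_i$, which leaves at most $2(k-1)$ letters. The positions of $\tau$ other than the first are familiar in both grammars.

Let $\Rec_i$ collect the records of the positions of $\tau$ other than the first. Fewer than $2U$ positions of $G_i$ remain. By minimality, (\ref{TrimB}), and Lemma \ref{lemM}(ii),
$$\abs{C(u_i)}\le\abs{B(\T G_i)}\le\log M(\Rec_i)+(15U+2D)\,b .$$
The multisets $\Rec_i$ come from disjoint sets of positions of $G$. Hence $\sum_i\log M(\Rec_i)\le\log M(G)$ by Lemma \ref{lemM}(i). Summing over $i$ and using (\ref{GU}), we obtain (\ref{Multi}).
\end{proof}

We now turn to the codes of \cite{D07}. A \emph{local encoder} $B_{\mathrm{loc}}$ first writes an admissible grammar as a list of numbers. The rules are separated by $D$ and the list is closed by $D+1$. A terminal $x$ is written as $x$, and $A_j$ inside $\alpha_i$ is written as $D+1+j-i$. Then each number $m$ is replaced by a codeword $B_{\mathrm S}(m)$.

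\begin{theorem}
\label{theoLocal}
Let $B_{\mathrm S}$ be injective and prefix-free. Let $C=B_{\mathrm{loc}}(\Gamma(\cdot))$ be minimal over all admissible grammars. For $u,v\in\X^+$, put $V=\voc{\Gamma(uv)}$ and $\Lambda=\max_{m\le D+1+2V}\abs{B_{\mathrm S}(m)}$. Then
$$I^C(u:v)\le24\,V\Lambda^4D^{2\Lambda}.$$
\emph{Remark:} Under the universality condition of \cite{D07}, which is $\limsup_m\abs{B_{\mathrm S}(m)}/\log m=1$, the bound is $V^{3+o(1)}$ as $V\to\infty$. So the factor $1+\mathbf{L}(uv)$ in (\ref{Old}) can be capped at $V^{2+o(1)}$.
\end{theorem}
\begin{proof}
Call the length of an encoding its cost. The Kraft inequality gives $\Lambda\ge2$ and $V\le D^\Lambda$. Fix a rule $\alpha_i$ of $\Gamma(uv)$. Cut it from the left into segments, ending each segment as soon as its cost exceeds $\Lambda$. Let there be $m$ segments, followed by a remainder of cost at most $\Lambda$.

A segment has at most $\Lambda+1$ symbols and costs at most $2\Lambda$. The encodings of distinct segments form a prefix-free set, so there are at most $D^{2\Lambda}$ of them. Choose the $V$ most frequent distinct segments, or all if there are fewer, and let $r$ be their number. They occur at least $mVD^{-2\Lambda}$ times in total.

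Inserting rules for these segments in the middle of the grammar would alter the relative indices elsewhere. Instead, we put $\Delta=V+r-i$ and build the following grammar for $uv$:
\begin{itemize}
\item rules $1,\dots,i$ stay in place, with the chosen segments of $\alpha_i$ replaced by $A_{V+1},\dots,A_{V+r}$;
\item for $i<j\le V$, rule $j$ becomes $A_j\to A_{j+\Delta}$;
\item rules $V+1,\dots,V+r$ spell the chosen segments, with all nonterminal indices increased by $\Delta$;
\item for $i<j\le V$, rule $j+\Delta$ is $\alpha_j$, with all nonterminal indices increased by $\Delta$.
\end{itemize}
The moved rules keep their costs, as do all unchanged symbols. Every new reference has relative index at most $2V$ and so costs at most $\Lambda$. Thus each replacement saves at least one digit. The rules of the second and third kind cost, with their separators, at most $2V\Lambda+V(\Lambda+2)\Lambda\le3V\Lambda^2$.

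Minimality now forces $m\le3\Lambda^2D^{2\Lambda}$. Rule $i$ with its closing mark costs at most $2\Lambda(m+1)$. Summing over $i$, we get $\abs{C(uv)}\le8V\Lambda^3D^{2\Lambda}$.

Finally, descend the derivation tree to the border between $u$ and $v$. Each rule is met at most once. Hence each of $u$ and $v$ is the expansion of a string of at most $\sum_j\abs{\alpha_j}\le\abs{C(uv)}$ symbols. Taking that string as the start rule gives $\abs{C(u)},\abs{C(v)}\le(\Lambda+1)\abs{C(uv)}$. Therefore $I^C(u:v)\le3\Lambda\abs{C(uv)}$.
\end{proof}

\subsection{Lower bounds for the excess lengths}
\label{ssecLower}

For any universal code, $E^C(n)=2R^C(n)-R^C(2n)$ and $R^C(n)=o(n)$. Telescoping as in \cite{D11}, we obtain
\begin{align}
\label{Series}
R^C(n)=\sum_{j\ge0}2^{-j-1}E^C(2^jn).
\end{align}

\begin{theorem}
\label{theoLower}
Consider a counting code $C$ and any stationary process.
\begin{enumerate}
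\item For all $n$, we have $b(n)\,\E V_n\le H^C(n)-H(n)$.
\item Let $g>0$ satisfy $g(2n)\le\rho g(n)$ for some $\rho<2$ and all large $n$. Write $[f]:=\limsup_n f(n)/g(n)$. Then $[E]\le[R^C]$ and
$$[b\,\E V]\le[R^C]\le\frac{[E^C]}{2-\rho}\le\frac{2\kappa\rho}{2-\rho}\,[b\,\E V].$$
\end{enumerate}
\emph{Remark:} Taking $g(n)=n^\beta$ with $0<\beta<1$, we get
\begin{align}
\label{Hilberg}
\limsup_{n\to\infty}\frac{\E V_n}{n^\beta/\log n}\ge\frac{2^{1-\beta}-1}{2\kappa}\limsup_{n\to\infty}\frac{E(n)}{n^\beta}.
\end{align}
This is the counterpart of \cite[Theorem 3]{D11} for the first moment and without the finite-energy assumption.
\end{theorem}
\begin{proof}
Claim (i) follows from Lemma \ref{lemKraft} and Jensen's inequality, applied to the logarithm of $D^{-\abs{C(X_{1:n})}+V_nb}/P(X_{1:n})$.

Since $H(2n)-H(n)\ge hn$, we have $E(n)\le H(n)-hn\le R^C(n)$. The first inequality of the chain follows from (i) and $H(n)\ge hn$. As $R^C\ge0$, identity (\ref{Series}) implies $[E^C]\ge0$. For $\lambda>[E^C]$ and large $n$, the same identity gives
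$$R^C(n)\le\lambda g(n)\sum_{j\ge0}2^{-j-1}\rho^j=\frac{\lambda g(n)}{2-\rho}.$$
This proves the second inequality. The third holds because $E^C(n)\le2\kappa\,b(2n)\,\E V_{2n}$ by (\ref{Main}).
\end{proof}

\section{Vocabulary size for particular sources}
\label{secSources}

\subsection{Memoryless sources}

\begin{theorem}
\label{theoIID}
Consider a counting code. If the distribution of $X_{1:n}$ is invariant under permutations then
$$P(V_n>1)=O(n^{-3}),$$
with a constant that depends only on $D$. In particular, for a memoryless source, $V_n=1$ for all large $n$ almost surely.
\end{theorem}
\begin{proof}
Condition on the letter counts of $X_{1:n}$. The string is then uniform on a set of some size $M_0$, and its trivial grammar has $M=M_0$. Suppose that the minimal grammar $G$ has $r\ge1$ secondary rules. Comparing it with the trivial grammar by (\ref{Length}), we get $M(G)<M_0D^{1-5rb}$.

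We count such grammars. There are at most $(D+r)^{2r+1}$ choices of the secondary rules and the last token. There are at most $D^{2rb}$ choices of the counts $f_{aa'}$ for the rules and $f_{*A}$ for the nonterminals. These data determine how often each nonterminal occurs as a token. As the letter counts are fixed, they also determine how often each terminal occurs as a token. Both sides of (\ref{Flow}) equal these numbers, so all remaining counts are determined. At most $M(G)$ grammars share the same rules and counts.

Hence the conditional probability of $V_n>1$ is at most
$$D\sum_{r=1}^{n-1}(D+r)^{2r+1}D^{-3rb}.$$
The terms with $r\le3$ are at most $(D+3)^7D^{-3b}$. Since $D+r\le D^b$, the others sum to at most $\sum_{r\ge4}D^{(1-r)b}\le2D^{-3b}$. This proves the bound because $D^b>n$. The last claim follows by the Borel-Cantelli lemma.
\end{proof}

No universal code with this property can satisfy (\ref{Main}) with $o(\log n)$ in place of the logarithm. Indeed, take the Bernoulli source whose parameter $\theta$ is uniform on $[0,1]$. The number of ones in $X_{1:n}$ is uniformly distributed, whereas its entropy given $\theta$ is at most $\frac12\log n+O(1)$. So
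$$R^C(n)\ge H(n)-hn=I(\theta;X_{1:n})\ge\tfrac12\log n-O(1).$$
If $\E V_n$ is bounded for this source, the improved inequality would give $R^C(n)=o(\log n)$ by (\ref{Series}), a contradiction.

\subsection{Sources with bounded vocabulary}

\begin{lemma}
\label{lemTail}
Consider a counting code $C$. Let $X_{1:n}$ be a function of a discrete variable $Y$ such that each string has at most $J$ preimages of positive probability. If $\abs{C(X_{1:n})}\le Kb-\log P(Y)$ almost surely then, for all $t\ge0$,
$$P(V_n\ge K+t)\le J(n+D)^{-t}.$$
\end{lemma}
\begin{proof}
We have $P(Y)D^{(V_n-K)b}\le D^{-\abs{C(X_{1:n})}+V_nb}$. Summing over the values of $Y$ and using Lemma \ref{lemKraft}, we get $\E D^{(V_n-K)b}\le J$. Now apply Markov's inequality.
\end{proof}

\begin{theorem}
\label{theoFinite}
\begin{enumerate}
\item For a counting code and a stationary Markov chain of order $k\ge1$, we have $H^C(n)-H(n)\le24D^{2k}b(n)$ and, for all $t\ge0$,
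$$P(V_n\ge24D^{2k}+t)\le(n+D)^{-t}.$$
\item For a $(B,\Q)$-minimal code and a stationary ergodic process, the following are equivalent:
\begin{itemize}
\item[(a)] $\liminf_nV_n<\infty$ with positive probability;
\item[(b)] $\sup_nV_n<\infty$ almost surely and $\sup_n\E V_n<\infty$;
\item[(c)] the process has the law of $(\phi(S_i))_{i\in\mathbb{Z}}$, where $(S_i)$ is a stationary Markov chain on a finite set $\mathbb{S}$, the entropy rate of $(S_i)$ equals $h$, and $\phi:\mathbb{S}\to\X$.
\end{itemize}
\end{enumerate}
\emph{Remark:} Condition (c) covers Markov chains of all orders and unifilar finite-state sources. If it fails then $V_n\to\infty$ almost surely.
\end{theorem}
\begin{proof}
For (i), apply (\ref{Block}) with the transition matrix of the $k$-blocks. This gives $\abs{C(w)}\le24D^{2k}b-\log P(X_{1:n}=w)$. Take expectations for the first claim, and use Lemma \ref{lemTail} with $Y=X_{1:n}$ for the second.

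In (ii), it is obvious that (b) implies (a).

\emph{(c) implies (b).} We may assume that $X_i=\phi(S_i)$. We first show that a path of states is determined by its letters and its endpoints, cf.\ \cite[Chapter 8]{LM95}. Since the entropy rates are equal,
$$H(S_{0:n}|X_{0:n})=H(S_0)+nh-H(n+1)\le H(S_0).$$
Take $n=km$ and condition additionally on $S_0,S_m,\dots,S_{km}$. The $k$ stretches between these states become independent, and the law of each depends only on its own endpoints and letters. Thus $kH(S_{0:m}|S_0,S_m,X_{0:m})\le H(S_0)$ for all $k$, so this conditional entropy vanishes. Hence each string is the image of at most $(\card\mathbb{S})^2$ paths of positive probability.

Given $S_{1:n}$, introduce a rule $A_{ss'}\to\phi(s)\phi(s')$ for each pair of states, and a rule for each pair of such nonterminals. Let the start rule list $A_{S_1S_2},A_{S_3S_4},\dots$, followed by one letter if $n$ is odd. All but at most two positions are familiar transitions between pairs of states. Lemma \ref{lemM}(ii), (iii) and inequality (\ref{TrimB}) give $\abs{C(X_{1:n})}\le Kb-\log P(S_{1:n})$ for a constant $K$. Now (b) follows from Lemma \ref{lemTail} with $Y=S_{1:n}$ and the Borel-Cantelli lemma.

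\emph{(a) implies (c).} By (a), the ergodic theorem, and Theorem \ref{theoUni}, there is a realization $x$ with three properties. The frequencies of all strings in $x_{1:n}$ tend to their probabilities. Next, $\limsup_n\abs{C(x_{1:n})}/n\le h$. Finally, $\voc{\Gamma(x_{1:n})}$ is bounded along a subsequence. Passing to a further subsequence, we may assume that all these grammars have the same secondary rules.

Label each letter of $x_{1:n}$ with the state $(a,o)$, where $a$ is the token that covers it and $o$ is its offset within that token. The states form a fixed finite set $\mathbb{S}$. Let $\phi(a,o)$ be the $o$-th letter of the expansion of $a$. By a diagonal argument, we may assume that the frequencies of all strings of states converge. The limits define a stationary process $(S_i)$, and $(\phi(S_i))$ has the law of $(X_i)$.

Let $q(z|c)$ be the relative frequency of $z$ in the stream $\sigma_c$ of $\Gamma(x_{1:n})$, taken as $0$ if the stream is empty. The number of counts is fixed, so Stirling's formula gives
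$$-\sum_{c,z}f_{cz}\log q(z|c)\le\log M(\Gamma(x_{1:n}))+O(\log n).$$
Put $Q(a'|a)=q(a'|a)$ if $aa'$ is the right-hand side of a secondary rule, and $Q(a'|a)=q(*|a)q(a'|*)$ otherwise. This matrix is substochastic. Together with the deterministic moves inside tokens, it induces a substochastic matrix on $\mathbb{S}$.

Under the latter matrix, the negative log-likelihood of the $n-1$ state transitions is at most the left-hand side above. It is also at least $n-1$ times the empirical conditional entropy of a state given its predecessor. Dividing by $n$ and passing to the limit, we get $H(S_1|S_0)\le h$. Hence the entropy rate $h_S$ of $(S_i)$ satisfies
$$h\le h_S\le H(S_1|S_0)\le h .$$
So $h_S=h$. The equality $h_S=H(S_1|S_0)$ means that $S_1$ is independent of the earlier states given $S_0$. Thus $(S_i)$ is a Markov chain.
\end{proof}

\subsection{Sources with a power-law vocabulary}

The following variant of the Santa Fe process \cite{D11} shows that the vocabulary size can match the true excess entropy. Fix $\beta\in(0,1)$ and let $p_k\propto k^{-1/\beta}$ be a probability distribution on $k\ge1$. Let $m_k$ be the number of binary digits of $k$. Let $Z=(Z_k)_{k\ge1}$ be independent variables, with $Z_k$ uniform on $\{0,1\}^{m_k}$. The $k$-th \emph{word} is
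$$0c_1\,0c_2\dots0c_{2m_k}\,011,$$
where $c_1\dots c_{2m_k}$ is the binary expansion of $k$ followed by $Z_k$. Its length is $l_k=4m_k+3$. Put $\mu:=\sum_kp_kl_k<\infty$.

The process $(X_i)$ is the stationary concatenation of words whose indices are drawn independently from $(p_k)$. Precisely, position $1$ falls at any given offset of word $k$ with probability $p_k/\mu$, and the indices of the other words are IID. The indices and the offset are independent of $Z$. The string $11$ occurs exactly at the ends of words.

\begin{theorem}
\label{theoZipf}
For this process and a $(B,\Q)$-minimal code, as $n\to\infty$,
$$\E V_n\asymp n^\beta,\qquad E(n)\asymp R^C(n)\asymp n^\beta\log n .$$
\end{theorem}
\begin{proof}
Put $g(n)=n^\beta\log n$. Call an occurrence of a word \emph{complete} if it lies within positions $3,\dots,n$. Complete occurrences can be recognized in $X_{1:n}$ by the markers $11$. Let $\mathcal{K}$ be the set of their indices, and let $\Theta$ be the sum of $-\log p_k$ over all complete occurrences. With $h_0:=-\mu^{-1}\sum_kp_k\log p_k$, stationarity gives
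$$\E\Theta=-\sum_k(n-l_k-1)^+\,\frac{p_k}{\mu}\log p_k=nh_0+O(1).$$
The expected number of letters outside the complete occurrences is $O(1)$, because $\sum_kp_kl_k^2<\infty$.

\emph{Upper bound for $H^C(n)$.} Let $d=\lceil\beta\log_2n\rceil$. Split each string $z$ with $\abs{z}\ge2$ as $z=z'z''$ in the following way. If $\abs{z}\le d$ then $\abs{z''}=1$. Otherwise $\abs{z'}$ is the largest multiple of $d$ below $\abs{z}$. Split the words with indices in $\mathcal{K}$ recursively, and create one rule for each distinct string that is split. Let the start rule list the complete occurrences, with the other letters spelled out.

The expected number of secondary rules is at most
$$2^{d+1}+\frac1d\sum_kl_k\min(1,np_k)=O(n^\beta).$$
No left part $z'$ contains $11$, so no position that follows a word is familiar. Apply Lemma \ref{lemM}(iii) to the positions of words that follow words, with $q(*|a)=1$ and with $q(\cdot|*)$ given by $(p_k)$. Lemma \ref{lemM}(ii) and inequality (\ref{TrimB}) then yield
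\begin{align}
\label{ZUp}
H^C(n)\le nh_0+c_2g(n)
\end{align}
for a constant $c_2$ and large $n$.

\emph{Lower bound for $H(n)$.} The indices that follow a word boundary are IID, so $-\log P(X_{1:n}|Z)\ge\Theta$. The event $k\in\mathcal{K}$ is independent of $Z$ and is determined by $X_{1:n}$. On this event, $X_{1:n}$ reveals $Z_k$. As the $Z_k$ are independent,
$$I(X_{1:n};Z)\ge\sum_kI(X_{1:n};Z_k)\ge\sum_kP(k\in\mathcal{K})\,m_k\log2 .$$
Consider the $\lfloor n/(2\mu)\rfloor$ words that follow the word covering position $2$. With probability tending to one, all of them are complete. For $k\le n^\beta$, they include index $k$ with probability bounded away from zero, since $np_k\ge p_1$. Hence the last sum is $\Omega(g(n))$, and
\begin{align}
\label{ZLow}
H(n)\ge\E\Theta+I(X_{1:n};Z)\ge nh_0+c_1g(n)
\end{align}
for a constant $c_1>0$ and large $n$.

\emph{Conclusion.} By (\ref{ZUp}) and (\ref{ZLow}), we have $h=h_0$ and $R^C(n)\asymp g(n)$. Both $E(n)$ and $b\,\E V_n$ are at most $R^C(n)$. For the opposite bounds, fix $m$ and put $n'=\lfloor n/m\rfloor$. The difference $mH(n')-H(mn')$ is a sum of $m-1$ mutual informations between adjacent blocks of length at most $n$. So it is at most $mE(n)$. This fact and (\ref{Multi}) show that both $E(n)$ and $\kappa b\,\E V_n$ are at least
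$$H(n')-\frac{H^C(n)}{m}\ge\Big(\frac{c_1}{m^{\beta}}-\frac{c_2}{m}-o(1)\Big)g(n).$$
The coefficient is positive if $m$ is large enough.
\end{proof}

\section{Conclusion}
\label{secEnd}

For the counting codes, the longest repeat in (\ref{Old}) gives way to the logarithm of the string length, and the resulting bound has a converse in expectation. Inequality (\ref{Hilberg}) and Theorems \ref{theoIID} and \ref{theoFinite}(i) show that their vocabulary size separates memoryless and Markov sources from all stationary sources obeying Hilberg's hypothesis. This holds also for the polynomial-time variant, and it answers the question of \cite{D22}.

Several problems remain. The local codes of \cite{D07} are almost subadditive, whereas we have not proved such a property for the counting codes. We know no efficient way to minimize over the whole class $\Q$, which Theorems \ref{theoFinite}(ii) and \ref{theoZipf} require. Finally, we do not know the least exponent that can replace $3$ in the remark to Theorem \ref{theoLocal}.

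\end{document}
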